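# A Short Proof of the Bounds on the Algebraic Connectivity of Pinned Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synchronization rate of a pinned network is set by the smallest eigenvalue of its pinned Laplacian. For connected undirected networks with unit link weights and a common pinning gain, Manaffam, Talebi, Jain and Behal enclosed this eigenvalue between an explicit upper bound and a root of a recursion over distance layers. This note proves both bounds, for single and multiple pinning, from one test vector and the inequality $2xy\le tx^2+y^2/t$. The root in question must be the smallest real one. It equals the "smallest positive root" of the original statement whenever it is positive, and a six-node tree shows that the original wording can fail otherwise. The same argument gives a lower bound that is always positive and never weaker.

## I. Introduction

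In pinning control, a reference signal is supplied to a few nodes of a network, and the links carry it to the others. Secondary voltage control of an islanded microgrid is one example [1], [2]. The generators return to the nominal voltage at a rate proportional to the smallest eigenvalue of the pinned Laplacian, also called the algebraic connectivity with respect to the reference. Estimates of this eigenvalue therefore guide the choice of pinning nodes.

In [3], the corresponding eigenvalue of the grounded Laplacian is bounded on both sides, with a lower bound that involves an eigenvector. In [1, Theorems 2 and 3], the nodes are grouped by distance from the pinning set, and the bounds depend only on degrees between consecutive groups. The proof is written out for single pinning. It forms a nested sequence of matrix Schur complements, estimates them by Weyl's inequalities, and controls the off-diagonal blocks by $\|\mathbf B\|_2^2\le\|\mathbf B\|_1\|\mathbf B\|_\infty$. In [4], the distance partition is applied to weighted networks; only the abstract of that paper was available for this note.

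A separate line of work bounds Laplacians from below by means of a positive function on the nodes. The idea goes back to Barta [5], and on graphs it takes the form of a discrete Hardy inequality [6], [7, Proposition 3.1]. In [7] and [8], functions that are constant on distance layers are used to estimate spectra of infinite graphs. The link-by-link estimate below is an instance of this known method. The test vector below is implicit in the single pinning argument of [1].

The observation made here is that the recursion of [1] itself supplies the parameters for the link-by-link estimate, so that none of the matrix tools is needed. This gives *(a)* one short proof of both theorems of [1], using only the Rayleigh quotient, *(b)* a correction to the description of the root that defines the lower bound, and *(c)* a lower bound that is always positive and at least as large.

Section II fixes the notation. Section III states and proves the bounds of [1], and Section IV sharpens the lower one. Section V gives the counterexample to the original wording, and Section VI concludes.

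## II. Preliminaries and Network Model

### A. Network Model

The network has $N$ nodes, link weights $a_{uv}\ge0$ and Laplacian $\mathbf L$. The nodes of a set $\mathcal P$ of size $m_0$ are pinned with gain $g$. The following is assumed throughout.

**Assumption 1.** The network is undirected and connected, $g>0$, and $1\le m_0<N$.

Let $\mathbf Z$ be the diagonal indicator matrix of $\mathcal P$, and let $\mathbf M=\mathbf L+g\mathbf Z$. Then

$$
\mathbf x^T\mathbf M\mathbf x=\sum_{\{u,v\}}a_{uv}(x_u-x_v)^2+g\sum_{u\in\mathcal P}x_u^2. \tag{1}
$$

The quantity to be bounded is the largest $\mu$ with $\mathbf M-\mu\mathbf I\succeq0$, that is,

$$
\mu_N=\min_{\mathbf x\ne0}\ \mathbf x^T\mathbf M\mathbf x/\|\mathbf x\|^2 .
$$

### B. Distance Layers

Let $\mathcal I_i$ be the set of nodes $i$ hops from $\mathcal P$, for $i=0,\dots,k$, where $k\ge1$ is the largest such distance. Each link lies inside a layer or joins two consecutive layers. For a node $v$, let $d^+(v)$ and $d^-(v)$ be the total weights of its links to the next and to the previous layer. For $0\le i<k$, put

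$$
d_{i,\min}=\min_{\mathcal I_i}d^+,\quad d_{i,\max}=\max_{\mathcal I_i}d^+,\quad
d'_{i,\min}=\min_{\mathcal I_{i+1}}d^-,\quad d'_{i,\max}=\max_{\mathcal I_{i+1}}d^- .
$$

The last three numbers are positive. With $d'_{-1,\min}=g$, the recursion of [1] is

$$
\begin{aligned}
\alpha_k(\mu)&=d'_{k-1,\min}-\mu,\\
\alpha_i(\mu)&=d'_{i-1,\min}+d_{i,\min}-\mu-\frac{d_{i,\max}\,d'_{i,\max}}{\alpha_{i+1}(\mu)},\qquad 0\le i<k.
\end{aligned}\tag{2}
$$

(The constant in $\alpha_k$ is the least backward degree in the last layer. It is printed as $d'_{k,\min}$ in [1].)

**Lemma 1.** *Each $\alpha_i$ has a smallest real root $r_i$, and decreases continuously from $+\infty$ to $0$ on $(-\infty,r_i]$. Moreover, $r_0<r_1<\dots<r_k$.*

*Proof.* The first assertion is clear for $\alpha_k$. If it holds for $\alpha_{i+1}$, then by (2), $\alpha_i$ decreases continuously from $+\infty$ to $-\infty$ on $(-\infty,r_{i+1})$, and so has exactly one root there. ∎

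Define $\mu_l=r_0$, the smallest real root of $\alpha_0,\dots,\alpha_{k-1}$. By Lemma 1,

$$
\alpha_0(\mu_l)=0,\qquad \alpha_i(\mu_l)>0\quad(1\le i\le k). \tag{3}
$$

**Remark 1.** If $\mu_l>0$, then $\mu_l$ is the smallest positive root, which is the lower bound stated in [1]. If $\mu_l\le0$, the smallest positive root need not be a lower bound (Section V). In that case one falls back on the trivial bound $0$, a value that the tables of [1] also report.

## III. Main Results

The single and multiple pinning results are stated separately, as in [1], and then proved together.

### A. Single Pinning

**Theorem 1** ([1, Theorem 2], with Remark 1). *Let the links have unit weight, and let one node of degree $m$ be pinned. Then $\mu_l\le\mu_N\le\mu_u$, where*

$$
\mu_u=\frac12\Big(m+g+\frac m{N-1}\Big)\left(1-\sqrt{1-\frac{4mg}{(N-1)\big(m+g+\frac m{N-1}\big)^2}}\right). \tag{4}
$$

### B. Multiple Pinning

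Write

$$
n=N-m_0,\qquad e=\sum_{u\in\mathcal P}d^+(u)=\sum_{v\in\mathcal I_1}d^-(v),\qquad s=\sum_{u\in\mathcal P}d^+(u)^2>0 .
$$

**Theorem 2** ([1, Theorem 3], with Remark 1). *Let $m_0$ nodes be pinned, and let the links inside $\mathcal P$ have weight at most one. Then $\mu_l\le\mu_N\le\mu_u$, where $h=g+d_{0,\max}+m_0$ and*

$$
\mu_u=\frac{nh+e}{2n}-\sqrt{\Big(\frac{nh-e}{2n}\Big)^2+\frac sn}. \tag{5}
$$

*Proof of Theorems 1 and 2.*

**Part A (upper bound).** Let $\kappa=0$ in Theorem 1 and $\kappa=m_0$ in Theorem 2, and put $h=g+d_{0,\max}+\kappa$. In Theorem 1, $h=g+m$, $e=m$ and $s=m^2$. Thus both (4) and (5) are the smaller root $\mu$ of

$$
(h-\mu)(e-n\mu)=s. \tag{6}
$$

Since $s>0$, this root satisfies $\mu<\min\{h,e/n\}$. Take

$$
x_u=\frac{d^+(u)}{h-\mu}\quad(u\in\mathcal P),\qquad x_v=1\quad(v\notin\mathcal P).
$$

In (1), the links between unpinned nodes contribute nothing, and the links leaving $\mathcal P$ contribute $\sum_{\mathcal P}d^+(u)(x_u-1)^2$. The links inside $\mathcal P$ contribute at most $\kappa\sum_{\mathcal P}x_u^2$. Indeed, there are none in Theorem 1, and in Theorem 2 we have $\sum_{\{u,v\}\subseteq\mathcal P}(x_u-x_v)^2=m_0\sum_{\mathcal P}x_u^2-(\sum_{\mathcal P}x_u)^2$. Hence

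$$
\mathbf x^T\mathbf M\mathbf x-\mu\|\mathbf x\|^2
\le\sum_{u\in\mathcal P}\big[(h-\mu)x_u^2-2d^+(u)x_u\big]+e-n\mu
=-\frac{s}{h-\mu}+e-n\mu=0,
$$

and so $\mu_N\le\mu_u$.

**Part B (lower bound).** Evaluate every $\alpha_i$ at $\mu_l$, and set $t_i=d'_{i,\max}/\alpha_{i+1}$ for $0\le i<k$. These numbers are positive by (3). Let $\mathbf x$ be arbitrary. In (1), discard the links inside layers. On a link from $u\in\mathcal I_i$ to $v\in\mathcal I_{i+1}$, use $2x_ux_v\le t_ix_u^2+x_v^2/t_i$, that is,

$$
(x_u-x_v)^2\ge(1-t_i)\,x_u^2+(1-1/t_i)\,x_v^2 .
$$

Collecting the terms at each node gives

$$
\mathbf x^T\mathbf M\mathbf x\ge\sum_v(c_v^-+c_v^+)\,x_v^2, \tag{7}
$$

where, for $v\in\mathcal I_i$,

$$
\begin{aligned}
c_v^-&=d^-(v)\,(1-1/t_{i-1})\ \ge\ d'_{i-1,\min}-d'_{i-1,\max}/t_{i-1}\ =\ d'_{i-1,\min}-\alpha_i,\\
c_v^+&=d^+(v)\,(1-t_i)\ \ge\ d_{i,\min}-d_{i,\max}\,t_i\ =\ \alpha_i-d'_{i-1,\min}+\mu_l .
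\end{aligned}\tag{8}
$$

For $i=0$ the first line is replaced by $c_v^-=g$, and for $i=k$ the second is replaced by $c_v^+=0$. These values equal the rightmost expressions in (8), because $\alpha_0=0$ and $\alpha_k=d'_{k-1,\min}-\mu_l$. Adding the two lines gives $c_v^-+c_v^+\ge\mu_l$ at every node. By (7), $\mu_N\ge\mu_l$. ∎

**Remark 2.** Part B places no restriction on the weights. Part A also holds for arbitrary weights if $\kappa$ is at least the largest Laplacian eigenvalue of the subnetwork induced on $\mathcal P$.

## IV. A Lower Bound That Is Always Positive

The theorems of [1] define $d_{i,\min}$ as in Section II, but the surrounding text takes it to be the least *nonzero* value of $d^+$ on $\mathcal I_i$. That reading can give a larger bound. The next theorem covers it, and also removes the case distinction in Remark 1.

Choose numbers $q_i\le d_{i,\max}$ and $p_i\ge d'_{i,\min}$ for $0\le i<k$, and define

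$$
\beta_k(\mu)=d'_{k-1,\min}-\mu,\qquad
\beta_i(\mu)=d'_{i-1,\min}+q_i-\mu-\frac{d_{i,\max}\,p_i}{\beta_{i+1}(\mu)}. \tag{9}
$$

Lemma 1 holds for the $\beta_i$ with the same proof. Let $\nu$ be the smallest real root of $\beta_0$. Both readings of (2) are special cases, with $p_i=d'_{i,\max}$.

**Theorem 3.** *For arbitrary link weights and every such choice, $\nu\le\mu_N$. The choice $q_i=d_{i,\max}$, $p_i=d'_{i,\min}$ gives the largest root $\nu^\star$, and $\nu^\star>0$. In particular, $\max\{0,\mu_l\}\le\nu^\star\le\mu_N$.*

*Proof.*

**Part A (validity).** Since $\mu_N\ge0$, assume $\nu>0$. Evaluate the $\beta_i$ at $\nu$, and put $t_i=p_i/\beta_{i+1}>0$. We have $\beta_k\le d'_{k-1,\min}$. If $\beta_{i+1}\le d'_{i,\min}$, then $t_i\ge1$, and (9) gives $\beta_i\le d'_{i-1,\min}$. By downward induction, every $t_i\ge1$.

Inequality (7) holds for any positive $t_i$. The signs of $1-1/t_{i-1}$ and $1-t_i$ are now known, so (8) can be replaced by

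$$
\begin{aligned}
c_v^-&\ge d'_{i-1,\min}(1-\beta_i/p_{i-1})\ \ge\ d'_{i-1,\min}-\beta_i,\\
c_v^+&\ge d_{i,\max}(1-t_i)\ \ge\ q_i-d_{i,\max}t_i\ =\ \beta_i-d'_{i-1,\min}+\nu .
\end{aligned}
$$

The cases $i=0$ and $i=k$ are handled as before. Adding the two lines gives $\mu_N\ge\nu$.

**Part B (best choice).** Let $\beta_i^\star$ denote (9) for the stated choice, and let $\beta_i$ and $\nu$ come from any other choice. For $\mu<\nu$, downward induction gives $\beta_i^\star(\mu)\ge\beta_i(\mu)>0$ for all $i$. Hence $\nu^\star\ge\nu$.

Downward induction also gives $\beta_i^\star(0)=d'_{i-1,\min}>0$. Let $r_i^\star$ be the smallest root of $\beta_i^\star$, so that $r_k^\star>0$. If $r_{i+1}^\star>0$, then $\beta_i^\star$ is decreasing on $(-\infty,0]$ and positive at $0$, so $r_i^\star>0$. Thus $\nu^\star=r_0^\star>0$. ∎

For $\beta_0^\star,\dots,\beta_{k-1}^\star$, the smallest positive root is therefore always a valid lower bound. This bound compares the network with one whose forward and backward degrees are constant on each layer. It is a finite, pinned counterpart of the comparison in [8, Theorem 4].

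## V. Case Study: A Six-Node Tree

Take unit links $\{1,2\}$, $\{1,3\}$, $\{2,4\}$, $\{3,5\}$, $\{3,6\}$, and pin node 1 with any gain $g>0$. Here $k=2$, every backward degree is $1$, and

$$
d_{0,\min}=d_{0,\max}=2,\qquad d_{1,\min}=1,\qquad d_{1,\max}=2 .
$$

The two readings of $d_{i,\min}$ agree. Recursion (2) gives

$$
\alpha_2=1-\mu,\qquad \alpha_1=-\frac{\mu(3-\mu)}{1-\mu},\qquad \alpha_0=g+2-\mu+\frac{2(1-\mu)}{\mu(3-\mu)} .
$$

On $(0,1)$ we have $\alpha_1<0<\alpha_0$, while $\alpha_1(3)=0$. The smallest positive root of $\alpha_0$ and $\alpha_1$ therefore exists and is at least $1$. However, (6) gives $\mu_N\le\mu_u<e/n=2/5$. So the smallest positive root is not a lower bound here, and the qualification in Remark 1 cannot be omitted. In this example $\mu_l<r_1=0$.

Theorem 3 still gives useful information. Its bound $\nu^\star$ is the smallest root of

$$
(g+2-\mu)(\mu^2-4\mu+1)=2(1-\mu).
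$$

For $g=100$, the values are $\nu^\star\approx0.264$, $\mu_N\approx0.266$ and $\mu_u\approx0.392$.

## VI. Conclusions

The single and multiple pinning bounds of [1], with the lower bound read as the smallest real root, follow directly from the quadratic form of the pinned Laplacian. One test vector gives the upper bound. The lower bound comes from one scalar inequality on each link, with parameters taken from the recursion that defines the bound. Keeping track of signs in the same computation yields a lower bound that is positive for every connected undirected network and never weaker than the original.
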